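# Minimum Average Cost Clustering without the Dilworth Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagano, Kawahara and Iwata proved that, for a submodular cost on $n$ points, minimum average cost clusterings for all values of the parameter can be found in $\mathrm{O}(n^2\cdot\mathsf{SFM}(n))$ time, where $\mathsf{SFM}(n)$ is the time for one submodular function minimization. We give a short, self-contained proof based on a single uncrossing inequality. The inequality shows that a densest family of clusters can always be merged. It also shows that such a family can be found by recursively cutting the candidates in two, with one minimization per cut. No dual vector, minimum-norm base or search for breakpoints is needed, and the algorithm performs at most $n(n-1)/2$ minimizations.

## 1 Introduction

Many clustering tasks consist in dividing a set $V$ of $n$ points into groups of small total cost. Let the cost of a group be given by a nonnegative function $f:2^V\to\mathbb{R}$ with $f(\emptyset)=0$, and write $f[\mathcal P]=\sum_{C\in\mathcal P}f(C)$ for a partition $\mathcal P$ of $V$ into nonempty clusters. Our only further assumption is *submodularity*: $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$.

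Nagano, Kawahara and Iwata [10] proposed minimizing the average cost $f[\mathcal P]/(|\mathcal P|-\beta)$ subject to $|\mathcal P|>\beta$. Their main theorem [10, Theorem 6] solves this problem for all $\beta\in[0,n)$ at once in $\mathrm{O}(n^2\cdot\mathsf{SFM}(n))$ time. The solutions are minimizers of $f[\mathcal P]-|\mathcal P|\lambda$ for varying $\lambda$, which Narayanan [11] had studied in his work on the principal sequence of partitions.

The proof in [10] evaluates a Dilworth truncation for a fixed $\lambda$. It builds a dual vector greedily and then uncrosses the tight sets into a partition (see also [12, Theorem 48.4]). On top of this, it runs a breakpoint search of Eisner–Severance type [6]. Ding *et al.* [4] develop the dual approach further and obtain $\mathrm{O}(n\cdot\mathsf{SFM}(n))$ time with special parametric minimization algorithms.

The work closest to ours is by Chan *et al.* [2], who compute the principal sequence of an entropy function by repeatedly merging densest families of clusters. They justify this rule through Narayanan's theory and implement it with $\mathrm{O}(n^2)$ minimum-norm base computations. The standard reduction [7] may spend a linear number of minimizations on each such base.

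We keep the merging rule of [2]. Our contribution is the observation that the inequality which justifies a merge also finds it. One minimization cuts the candidate clusters into two smaller families, and unless the whole family is densest, every densest subfamily lies on one side. A densest subfamily of $m$ clusters is therefore found with $m-1$ minimizations. This replaces the dual vector, the tight sets and the breakpoint search of [10], as well as the two structure theories used in [2]. The only external ingredient is an arbitrary algorithm for submodular function minimization, which the theorem itself presupposes.

More is known when $f$ is the cut function of a graph. Kolmogorov [9] computes the principal sequence with parametric flows. Cen *et al.* [1] build the corresponding cut hierarchy by contracting dense sets, and their Lemma 3.4 is a graph counterpart of our merging argument. Chandrasekaran and Sagar [3] compute that hierarchy in almost-linear time.

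Section 2 states the problem and proves that greedy merging solves it. Section 3 gives the algorithm and the main theorem, using a subroutine that is described in Section 4. Section 5 contains an example, and Section 6 concludes.

## 2 Minimum Average Cost Clustering

We first fix notation, and then show that one sequence of merges contains an optimal clustering for every parameter.

### 2.1 Definition

For $\beta\in[0,n)$, the *minimum average cost (MAC) clustering problem* is

$$
\lambda(\beta)=\min\Big\{\frac{f[\mathcal P]}{|\mathcal P|-\beta}\ :\ \mathcal P\text{ is a partition of }V,\ |\mathcal P|>\beta\Big\}. \tag{1}
$$

A minimizer is a *$\beta$-MAC clustering*. Following [10], for $\lambda\ge0$ we put $h_{\mathcal P}(\lambda)=f[\mathcal P]-|\mathcal P|\lambda$ and $h(\lambda)=\min_{\mathcal P}h_{\mathcal P}(\lambda)$, where the minimum is over all partitions of $V$. A partition attaining this minimum *determines $h$ at $\lambda$*.

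### 2.2 Structure property

Fix a partition $\mathcal P$. To *merge* a subfamily $S\subseteq\mathcal P$ is to replace its clusters by their union. This saves the cost

$$
g(S)=\sum_{C\in S}f(C)-f\Big(\bigcup_{C\in S}C\Big),
$$

which is nonnegative because $f$ is submodular and $f(\emptyset)=0$. For $|S|\ge2$, the *density* of $S$ is $\rho(S)=g(S)/(|S|-1)$. A *densest subfamily* of $W\subseteq\mathcal P$ is one of maximum density among the subfamilies of $W$ with at least two members.

Define $c_\lambda(S)=\lambda(|S|-1)-g(S)$. Since the clusters are disjoint, $S\mapsto f(\bigcup_{C\in S}C)$ is submodular on $2^{\mathcal P}$. The other terms of $c_\lambda$ are modular, so $c_\lambda$ is submodular. Moreover,

$$
c_\lambda(S)=0\quad\text{if }|S|=1,\qquad c_\lambda(S)=(\lambda-\rho(S))(|S|-1)\quad\text{if }|S|\ge2. \tag{2}
$$

A *coarsening* $\mathcal Q$ of $\mathcal P$ is obtained by dividing $\mathcal P$ into nonempty groups $S_1,\dots,S_k$ and merging each group. It satisfies

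$$
h_{\mathcal Q}(\lambda)=h_{\mathcal P}(\lambda)+c_\lambda(S_1)+\dots+c_\lambda(S_k). \tag{3}
$$

The whole proof rests on the following inequality.

**Lemma 1.** *Let $D$ be a densest subfamily of $W\subseteq\mathcal P$, and let $\lambda<\rho(D)$. Let $S_1,\dots,S_r\subseteq W$, $r\ge1$, be pairwise disjoint, and suppose that each of them meets $D$ but does not contain $D$. Then*

$$
c_\lambda(D\cup S_1\cup\dots\cup S_r)<c_\lambda(S_1)+\dots+c_\lambda(S_r).
$$

*Proof.* Put $U_0=D$, $U_i=U_{i-1}\cup S_i$ and $D_i=D\cap S_i$. Since $U_{i-1}\cap S_i=D_i$, submodularity gives

$$
c_\lambda(U_i)-c_\lambda(U_{i-1})\le c_\lambda(S_i)-c_\lambda(D_i).
$$

Let $\varepsilon=\rho(D)-\lambda>0$. By (2) and the choice of $D$, we have $c_\lambda(D)=-\varepsilon(|D|-1)$ and $c_\lambda(D_i)\ge-\varepsilon(|D_i|-1)$. Summing over $i$, we obtain

$$
c_\lambda(U_r)-\sum_i c_\lambda(S_i)\ \le\ c_\lambda(D)-\sum_i c_\lambda(D_i)\ \le\ -\varepsilon\Big[\Big(|D|-\sum_i|D_i|\Big)+(r-1)\Big].
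$$

Both terms in the square brackets are nonnegative. The first is positive if $r=1$, and the second is positive if $r\ge2$. $\square$

A *greedy sequence* $\mathcal P_0,\dots,\mathcal P_t$ starts with the partition into singletons and ends with $\mathcal P_t=\{V\}$. Each $\mathcal P_j$ with $j\ge 1$ arises by merging a densest subfamily of $\mathcal P_{j-1}$, with ties broken arbitrarily. Let $\lambda_j$ be the density of that subfamily, and put $\lambda_0=\infty$ and $\lambda_{t+1}=0$. By (2) and (3),

$$
h_{\mathcal P_j}(\lambda)-h_{\mathcal P_{j-1}}(\lambda)=(\lambda-\lambda_j)\,(|\mathcal P_{j-1}|-|\mathcal P_j|)\qquad(1\le j\le t). \tag{4}
$$

The next lemma is the merging principle of [2] (see also [11]), derived here from Lemma 1.

**Lemma 2.** *We have $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{t+1}$. For $0\le j\le t$, the partition $\mathcal P_j$ determines $h$ at every $\lambda\in[\lambda_{j+1},\lambda_j)$.*

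*Proof.* Let $1\le i\le t$, and let $\mathcal Q$ be a coarsening of $\mathcal P_{i-1}$. We make two observations, taking $\mathcal P=\mathcal P_{i-1}$ in (2) and (3).

(i) *If $\lambda\ge\lambda_i$, then $h_{\mathcal Q}(\lambda)\ge h_{\mathcal P_{i-1}}(\lambda)$.* Indeed, no subfamily has density above $\lambda$, so every $c_\lambda$-term in (3) is nonnegative.

(ii) *If $\lambda<\lambda_i$ and $\mathcal Q$ determines $h$ at $\lambda$, then $\mathcal Q$ is a coarsening of $\mathcal P_i$.* Otherwise, the subfamily $D$ merged in step $i$ lies in no single group of $\mathcal Q$. Replace the groups that meet $D$ by their union, which contains $D$. By Lemma 1 this strictly decreases (3), a contradiction.

For $1\le j<t$, observation (i) and equation (4) give $h_{\mathcal P_{j+1}}(\lambda_j)\ge h_{\mathcal P_{j-1}}(\lambda_j)=h_{\mathcal P_j}(\lambda_j)$. By (4) again, $\lambda_j\ge\lambda_{j+1}$. Also $\lambda_t\ge0$, because $g\ge0$.

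Now let $\lambda\in[\lambda_{j+1},\lambda_j)$, and let $\mathcal Q$ determine $h$ at $\lambda$. It is a coarsening of $\mathcal P_0$ and hence, by (ii), of $\mathcal P_1,\dots,\mathcal P_j$ in turn. If $j=t$, then $\mathcal Q=\mathcal P_t$. If $j<t$, then (i) gives $h_{\mathcal Q}(\lambda)\ge h_{\mathcal P_j}(\lambda)$. In both cases $\mathcal P_j$ determines $h$ at $\lambda$. $\square$

It remains to pass from $\lambda$ to $\beta$, which is the usual step in fractional programming [5, 10]. For $0\le j\le t$, define a nondecreasing function $b_j$ on $[0,\infty]$ by

$$
b_j(0)=0,\qquad b_j(\lambda)=\max\{0,\ |\mathcal P_j|-f[\mathcal P_j]/\lambda\}\quad(0<\lambda\le\infty),
$$

where $f[\mathcal P_j]/\infty=0$. Put $\beta_j=b_j(\lambda_j)$ and $\beta_{t+1}=0$.

**Lemma 3.** *We have $n=\beta_0\ge\beta_1\ge\dots\ge\beta_{t+1}=0$. For $0\le j\le t$, the partition $\mathcal P_j$ is a $\beta$-MAC clustering for every $\beta\in[\beta_{j+1},\beta_j)$.*

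*Proof.* We have $\beta_{j+1}=b_j(\lambda_{j+1})$. This follows from (4) if $\lambda_{j+1}>0$, and both sides vanish otherwise. Since $b_j$ is nondecreasing and $\beta_0=|\mathcal P_0|=n$, the first claim follows.

Let $\beta\in[\beta_{j+1},\beta_j)$. From $0\le\beta<b_j(\lambda_j)$ we get $|\mathcal P_j|>\beta$ and

$$
a:=f[\mathcal P_j]/(|\mathcal P_j|-\beta)<\lambda_j.
$$

We also have $a\ge\lambda_{j+1}$. This is trivial if $\lambda_{j+1}=0$, and it follows from $\beta\ge b_j(\lambda_{j+1})$ otherwise. By Lemma 2, every partition $\mathcal Q$ of $V$ therefore satisfies

$$
f[\mathcal Q]-|\mathcal Q|a\ \ge\ f[\mathcal P_j]-|\mathcal P_j|a\ =\ -\beta a.
$$

If $|\mathcal Q|>\beta$, this says that $f[\mathcal Q]/(|\mathcal Q|-\beta)\ge a$. $\square$

## 3 The clustering algorithm

By Lemma 3, it is enough to compute a greedy sequence. Let $\mathsf{SFM}(n)$ bound the time needed to minimize a submodular function on at most $n$ elements, given by an evaluation oracle. As in [10], each value of a function that we minimize is one value of $f$ plus a modular term, and $\mathrm{O}(n)$ evaluations and elementary operations are absorbed in $\mathrm{O}(\mathsf{SFM}(n))$. We use one subroutine.

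> **Procedure** FINDDENSEST($W$): given a subfamily $W$ of a partition of $V$, return a densest subfamily of $W$, or nothing if $|W|=1$.

**Lemma 4.** *For nonempty $W$, FINDDENSEST($W$) can be carried out with $|W|-1$ submodular function minimizations, in $\mathrm{O}(|W|\cdot\mathsf{SFM}(n))$ time.*

The proof is given in Section 4. The algorithm itself is a single loop.

---

**Algorithm** MERGE

*Input:* A nonnegative submodular function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$.

*Output:* A greedy sequence and its thresholds.

1. Let $\mathcal P_0$ be the partition into singletons.
2. For $j=1,2,\dots$, as long as $|\mathcal P_{j-1}|\ge2$, set $D:=$ FINDDENSEST($\mathcal P_{j-1}$) and $\lambda_j:=\rho(D)$, and merge $D$ to obtain $\mathcal P_j$.
3. Return all $\mathcal P_j$, together with the numbers $\lambda_j$ and $\beta_j$ of §2.2.

---

We can now prove the main theorem of [10].

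**Theorem 5.** *The problem (1) can be solved for all $\beta\in[0,n)$ in $\mathrm{O}(n^2\cdot\mathsf{SFM}(n))$ total time. More precisely, MERGE runs in this time, performs at most $n(n-1)/2$ submodular function minimizations, and returns at most $n$ partitions $\mathcal P_0,\dots,\mathcal P_t$ with the following properties.*

*(a) The nonempty intervals $[\beta_{j+1},\beta_j)$ partition $[0,n)$. On each of them, $\mathcal P_j$ is a $\beta$-MAC clustering and $\lambda(\beta)=f[\mathcal P_j]/(|\mathcal P_j|-\beta)$.*

*(b) The nonempty intervals $[\lambda_{j+1},\lambda_j)$ partition $[0,\infty)$. On each of them, $\mathcal P_j$ determines $h$.*

*Proof.* Properties (a) and (b) are Lemmas 3 and 2. Every merge lowers the number of clusters, so $t\le n-1$. By Lemma 4, the number of minimizations is at most $(n-1)+(n-2)+\dots+1$, and the time is $\mathrm{O}(n^2\cdot\mathsf{SFM}(n))$. $\square$

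Part (a) is Theorem 6 of [10]. Part (b) gives every breakpoint of $h$ and a partition for every linear piece, which is Theorem 5 of [10].

## 4 Finding a densest subfamily

We now prove Lemma 4, using the case $r=1$ of Lemma 1. Testing the density of the whole ground set is an idea from Fujishige's decomposition algorithm [7], and recursing on both sides of an uncrossed minimizer is familiar from Gomory and Hu [8]. We are not aware of an earlier use of the recursion below for the ratio $g(S)/(|S|-1)$. Its two subproblems are plain subfamilies of $W$, with nothing contracted.

---

**Procedure** FINDDENSEST($W$)

*Input:* A nonempty subfamily $W$ of a partition of $V$.

*Output:* A densest subfamily of $W$, or nothing if $|W|=1$.

1. If $|W|=1$, return nothing.
2. Set $\lambda:=\rho(W)$ and pick any $C\in W$. Find $S$ minimizing $c_\lambda(S)$ subject to $C\in S\subseteq W$. If $S=W$, set $S:=\{C\}$.
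3. Call FINDDENSEST($S$) and FINDDENSEST($W\setminus S$). Among $W$ and the families that these calls return, return one of largest density.

---

*Proof of Lemma 4.* We use induction on $|W|$, the case $|W|=1$ being trivial. Step 2 is one minimization of the submodular function $X\mapsto c_\lambda(X\cup\{C\})$ over all $X\subseteq W\setminus\{C\}$. By (2), $c_\lambda(W)=0=c_\lambda(\{C\})$. Hence $S$ is still a minimizer at the end of Step 2, and both $S$ and $W\setminus S$ are nonempty.

Let $D$ be a densest subfamily of $W$. If $\rho(D)=\lambda$, then the candidate $W$ is itself densest. Suppose that $\rho(D)>\lambda$. If $S$ met $D$ without containing it, Lemma 1 would give $c_\lambda(D\cup S)<c_\lambda(S)$, which is impossible because $C\in D\cup S\subseteq W$. Thus $D\subseteq S$ or $D\subseteq W\setminus S$. By induction, one of the two recursive calls returns a family of density $\rho(D)$.

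Also by induction, the number of minimizations is

$$
1+(|S|-1)+(|W\setminus S|-1)=|W|-1.
$$

Each comes with $\mathrm{O}(n)$ further evaluations and elementary operations, which gives the time bound. $\square$

This completes the proof of Theorem 5.

## 5 Illustrative example

Take the path $1-2-3-4$ with edge weights $3,1,2$, and let $f$ be half of its cut function. Then $g(S)$ is the total weight of the edges joining different clusters of $S$.

In the first call of FINDDENSEST we have $\lambda=6/3=2$. With $C=\{1\}$, the minimizer is $S=\{\{1\},\{2\}\}$. The candidates $W$, $S$ and $W\setminus S$ have densities $2$, $3$ and $2$, so $S$ is merged and $\lambda_1=3$. The next two merges have densities $2$ and $1$. The full output is as follows.

| $j$ | $\mathcal P_j$ | $[\lambda_{j+1},\lambda_j)$ | $[\beta_{j+1},\beta_j)$ | $\lambda(\beta)$ |
|---|---|---|---|---|
| 0 | $\{1\},\{2\},\{3\},\{4\}$ | $[3,\infty)$ | $[2,4)$ | $6/(4-\beta)$ |
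| 1 | $\{1,2\},\{3\},\{4\}$ | $[2,3)$ | $[3/2,2)$ | $3/(3-\beta)$ |
| 2 | $\{1,2\},\{3,4\}$ | $[1,2)$ | $[1,3/2)$ | $1/(2-\beta)$ |
| 3 | $\{1,2,3,4\}$ | $[0,1)$ | $[0,1)$ | $0$ |

## 6 Concluding remarks

The theorem of Nagano, Kawahara and Iwata follows from one fact: when $\lambda$ is below the maximum density, a minimizer never cuts a densest subfamily. Applied to partitions, this fact proves that greedy merging is optimal. Applied to a single set, it finds the next merge. The argument accepts any minimizer that the subroutine returns and needs no rule for breaking ties. It also lowers the bound on the number of minimizations from the $2n^2$ that follows from the analysis in [10] to $n(n-1)/2$.
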